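# How many maneuvers can one set of motion parameters store?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motion parameters allow a distance-based gradient controller to hold one shape while it performs one rigid motion. We ask how many shapes, each with its own motion, can be attractors for the same constant parameters. We consider single integrators in $\mathbb R^m$, $m\in\{2,3\}$, with squared-distance errors. Storing $K\ge2$ generic shapes requires every agent to have $mK$ neighbors. Conversely, almost every $K$ shapes, with arbitrary velocities and any positive gradient gain, can be made simultaneously locally exponentially stable on suitable large graphs of maximum degree at most $mK+3$. The same holds on every $(mK+1)$-connected graph with a $55K$-connected subgraph ($135K$ in space). The required parameters may be very large. The capacity of $n$ fully connected agents is thus linear in $n$. In the plane, for odd $n$, the upper bound $(n-1)/2$ is attained on an open set of maneuvers.

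**Index Terms:** Formation control, motion parameters, multistability, simultaneous stabilization.

## I. Introduction

A team of robots usually needs more than one formation. It may travel as a wedge, search as a wide front and orbit as a ring. Under gradient control [2], changing from one to another means sending new parameters to every agent. We show that a single fixed controller can contain all these behaviors as attractors, so that the positions of the agents decide which one is performed.

Neighbors that disagree about their prescribed distance set a formation in motion [3]. Garcia de Marina, Jayawardhana and Cao [1] turned this effect into a design method. They place two motion parameters on each edge and solve a linear equation that assigns a rigid motion to the desired shape. The kernel of that equation is discarded because it does not affect the motion. It does affect the dynamics at other shapes, which leads to our question: *how many further maneuvers can be written into it?*

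Later work treats affine motions [4], other sensing features [5] and gain synthesis under directed sensing [6], in each case for one reference shape. Gradient controllers can have exponentially many stable shapes [7], but these realize the same distances and cannot be chosen independently. A linear law as in [8] can have several shapes as equilibria, but then all their linear combinations are equilibria too.

The closest work we know is that of Stern, Pinson and Murugan [9]. They choose the stiffnesses and rest lengths of Hookean springs so that several static shapes are equilibria, predict a capacity linear in $n$ by counting equations, and check stability numerically. Non-reciprocity is also known to enlarge the set of linear responses that a mechanical network can learn [10]. The notion of capacity comes from associative memories [11]. In that field, oscillations have been stored by designing cubic couplings [12], and extensive families of dynamical attractors have been studied by mean-field methods [13]. In our problem the cubic terms are fixed, and only the linear terms on the sensing graph can be designed.

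Our main result, Theorem 4.6, has three features. First, it proves stability, for almost every collection of shapes and for arbitrary velocities. We know of no earlier theorem of this kind for distance-based controllers, even for two maneuvers. Second, it is nearly sharp: $mK$ neighbors per agent are necessary, and $mK+3$ suffice on suitable large graphs. Third, a maneuver can be selected by positioning only $O(K)$ agents. On the other hand, the design is centralized, we give no bound on the parameters, and we exclude neither collisions nor additional attractors.

We use the gain ordering of Fisher and Fuller [14], applied to formations in [15], [8]. We also use orthogonal representations of graphs [16], in the way Alfakih [17] uses them to build stress matrices. The main new step is a single projector that stabilizes all the maneuvers at once.

Section II fixes the model. Section III studies when maneuvers can be stored, and Section IV when they can be made stable. Section V gives two applications.

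## II. Preliminaries

Subscripts that are sets select subvectors and submatrices. "Almost every" refers to Lebesgue measure. For a subspace $\mathcal A\subseteq\mathbb R^n$, we write $\mathcal A^m$ for the $n\times m$ matrices with columns in $\mathcal A$. We set $\nu=11$ if $m=2$ and $\nu=27$ if $m=3$.

### A. Formations and motion parameters

Let $\mathbb G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ vertices, neighbor sets $\mathcal N_i$, minimum degree $\delta$ and vertex connectivity $\kappa$. Agent $i$ has position $p_i\in\mathbb R^m$. For the $k$th edge $(i,j)$, let $z_k=p_i-p_j$. In the controller of [1], this edge contributes

$$-c(\|z_k\|^2-d_k^2)z_k+\mu_kz_k\quad\text{to }\dot p_i,\qquad c(\|z_k\|^2-d_k^2)z_k+\tilde\mu_kz_k\quad\text{to }\dot p_j,$$

where $c>0$. If $P\in\mathbb R^{n\times m}$ has rows $p_i^T$, the closed loop is

$$\dot P=MP-cN(P),\qquad N(P)_i=\sum_{j\in\mathcal N_i}\|p_i-p_j\|^2(p_i-p_j)^T. \tag{1}$$

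Here $M_{ij}=-cd_k^2-\mu_k$, $M_{ji}=-cd_k^2+\tilde\mu_k$ and $M\mathbf 1=0$. Thus, whatever the $d_k$ are, choosing motion parameters amounts to choosing $M$ in

$$\mathcal L(\mathbb G)=\{M:\ M\mathbf 1=0,\ M_{ij}=0\text{ for distinct nonadjacent }i,j\}.$$

### B. Maneuvers and capacity

A *maneuver* consists of a shape $P_\alpha$, whose rows affinely span $\mathbb R^m$, a skew-symmetric matrix $\Omega_\alpha$ and a vector $v_\alpha$. It describes the motions $P_\alpha Q(t)^T+\mathbf 1b(t)^T$ with $Q$ orthogonal, $\dot Q=Q\Omega_\alpha$ and $\dot b=Qv_\alpha$. These solve (1) exactly when

$$MP_\alpha=cN(P_\alpha)+P_\alpha\Omega_\alpha^T+\mathbf 1v_\alpha^T. \tag{2}$$

We then say that $M$ *stores* the maneuver. In the moving frame, the linearization of (1) is

$$J_\alpha\Xi=M\Xi-c\,DN(P_\alpha)\Xi-\Xi\Omega_\alpha^T.$$

Since (1) commutes with isometries, $J_\alpha$ preserves the space of infinitesimal rigid motions

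$$\mathcal T_\alpha=\{P_\alpha\Theta^T+\mathbf 1u^T:\ \Theta^T=-\Theta,\ u\in\mathbb R^m\}.$$

The induced operator on $\mathbb R^{n\times m}/\mathcal T_\alpha$ is the Jacobian of (1) modulo isometries. The maneuver is *stably stored* if this operator is Hurwitz. For solutions starting near a congruent copy of $P_\alpha$, the shape and the body-frame velocities then converge exponentially to the prescribed ones.

The *capacity* $\operatorname{cap}(\mathbb G)$ is the largest $K\ge0$ with the following property. For almost every $(P_1,\dots,P_K)$, all velocities $(\Omega_\alpha,v_\alpha)$ and every $c>0$, some $M\in\mathcal L(\mathbb G)$ stably stores all $K$ maneuvers.

### C. High-gain lemmas

An operator $S$ is *semistable* if $\Pi_S=\lim_{t\to\infty}e^{tS}$ exists. The limit is a projector onto $\ker S$. The first lemma is standard, and the second is a block version of [14].

**Lemma 2.1.** *If $S$ is semistable and $\Pi_SF|_{\ker S}$ is Hurwitz, then $F+gS$ is Hurwitz for all large $g$.*

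*Proof.* Split the space as $\ker S\oplus\operatorname{im}S$, with components $x,y$. Add quadratic Lyapunov functions of $\Pi_SF|_{\ker S}$ and $S|_{\operatorname{im}S}$. The derivative of the sum is at most $-\|x\|^2+C\|x\|\|y\|-(g-C)\|y\|^2$, with $C$ independent of $g$. ∎

The $k$th *pivot* of a block matrix is the Schur complement of its leading $(k-1)\times(k-1)$ blocks in its leading $k\times k$ blocks.

**Lemma 2.2.** *Let $F,G_1,\dots,G_r$ act on $E_1\oplus\dots\oplus E_r$, with $\operatorname{im}G_k\subseteq E_1\oplus\dots\oplus E_k$. Let $C_{kl}$ be the block of $G_k$ from $E_l$ to $E_k$. If all pivots of $C=(C_{kl})$ are Hurwitz, then $F+\sum_kg_kG_k$ is Hurwitz for some $g_1,\dots,g_r>0$. The same gains can be used for finitely many such systems.*

*Proof.* We use induction on $r$. The operator $G_1$ is semistable. Its kernel is a graph over $E_2\oplus\dots\oplus E_r$, and $\Pi_{G_1}$ preserves these coordinates. The operators $\Pi_{G_1}G_k|_{\ker G_1}$, $k\ge2$, satisfy the hypothesis with $C$ replaced by the Schur complement of $C_{11}$. Choose common gains $g_2,\dots,g_r$ by induction, and then $g_1$ by Lemma 2.1. ∎

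## III. Motion parameters for several maneuvers

Put $r=mK$ and $\hat P=[P_1\ \cdots\ P_K]$, with rows $\hat p_i^T$. Let $\mathcal A=\operatorname{im}[\mathbf 1\ \hat P]$. We split vectors $y\in\mathbb R^r$ into blocks $y^1,\dots,y^K\in\mathbb R^m$. A matrix $S\in\mathcal L(\mathbb G)$ is *idle* if $S\hat P=0$. Adding an idle matrix to $M$ preserves (2) for every $\alpha$.

**Proposition 3.1.** *If $\delta\ge mK$, then almost every $\hat P$ can be stored with all velocities and all $c>0$. If $\delta<mK$ and $K\ge2$, then for any fixed velocities and $c$, almost no $\hat P$ can be stored. Moreover, $\operatorname{cap}(\mathbb G)\le\lfloor\delta/m\rfloor$.*

*Proof.* Let agent $i$ have degree $d$, and let $y_1,\dots,y_d$ be the vectors $\hat p_i-\hat p_j$, $j\in\mathcal N_i$. Put $\psi(y)=(\|y^\alpha\|^2y^\alpha)_\alpha$. Row $i$ of (2) is solvable for all $\alpha$ together if and only if

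$$c\sum_j\psi(y_j)+(\Omega_\alpha\hat p_i^\alpha+v_\alpha)_\alpha\in\operatorname{span}\{y_1,\dots,y_d\}. \tag{3}$$

If $d\ge r$, the span is almost always $\mathbb R^r$. If $d<r$, some choice of the $v_\alpha$ violates (3), which bounds the capacity.

Now let $d<r$ and $K\ge2$. In terms of the unit vectors $e_j$, take $y_1=e_1+2e_r$ and $y_j=e_j$ for $2\le j\le d$. Then $\psi(y_1)=e_1+8e_r$, so $\sum_j\psi(y_j)$ is outside the span. Hence one of the minors whose vanishing is required by (3) has a nonzero part of highest degree in $\hat P$. It vanishes only on a null set. ∎

Minimally rigid graphs have $\delta\le2m-1$, so they cannot store a second generic shape. Additional edges do not suffice either if $\tilde\mu=-\mu$, which is the case of pure gradient control.

**Proposition 3.2.** *Suppose that a symmetric $M$ stably stores two maneuvers, and let $\ell_1,\ell_2$ be their vectors of squared edge lengths. Then both are at rest and*

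$$\max\{\|\ell_1\|^2,\|\ell_2\|^2\}\le(1+2/m)\,\ell_1^T\ell_2.$$

*Proof.* System (1) is the gradient descent of $U=\frac c4\sum_k\|z_k\|^4-\frac12\operatorname{tr}P^TMP$. Since $U$ is constant along rigid motions, both maneuvers are equilibria. By (2), $\operatorname{tr}P_2^TMP_2=c\|\ell_2\|^2$.

The Hessian at $P_1$ is nonnegative in the direction $P_2Q^T$ for each orthogonal $Q$. If $z_k$ and $z_k'$ are the edge vectors of the two shapes, this gives

$$\|\ell_2\|^2\le\ell_1^T\ell_2+2\sum_k(z_k^TQz_k')^2.$$

The average of $(z_k^TQz_k')^2$ over $Q$ is $\|z_k\|^2\|z_k'\|^2/m$. Exchanging the shapes completes the proof. ∎

Thus, on every graph, an open set of pairs of shapes is beyond the reach of this gradient controller. Averaged descent directions are used for the same potential in [18].

## IV. Stability analysis

We use large idle parameters to confine the formation to $\mathcal A^m$. The remaining dynamics depend on the direction along which the state is projected onto this space. We first choose a projector that stabilizes every maneuver and depends only on a set $\mathcal H\subsetneq\mathcal V$ of $h$ agents, called *pilots*. We then realize it on the graph. The other agents form the set $\mathcal F$.

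### A. Independence of the cubic terms

For a cubic form $\phi$ on $\mathbb R^r$, define $\tau(\phi)\in\mathbb R^n$ by

$$\tau(\phi)_i=\sum_{j\in\mathcal N_i}\phi(\hat p_i-\hat p_j).$$

**Lemma 4.1.** *Let $\phi_1,\dots,\phi_s$ be linearly independent cubic forms. Suppose that $h\ge5(s+r+1)$, or that $\mathbb G$ is complete and $h\ge s+r+4$. For almost every $\hat P$, the restrictions to $\mathcal H$ of $\mathbf 1$, the columns of $\hat P$ and $\tau(\phi_1),\dots,\tau(\phi_s)$ are linearly independent.*

*Proof.* We work over $\mathbb C$, where one homogeneous equation lowers the dimension of an algebraic cone by at most one. We first show that

$$Z=\Big\{t\in\mathbb C^n:\ t_{\mathcal F}=0,\ \sum_{j\in\mathcal N_i}(t_i-t_j)^3=0\ \text{ for all }i\in\mathcal H\Big\}$$

has dimension at most $h-(s+r+1)$.

If $\mathbb G$ is complete, all $t_i$ with $i\in\mathcal H$ are roots of the cubic $x\mapsto\sum_j(x-t_j)^3$. They take at most three values, so $\dim Z\le3$.

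In general, let $\Gamma$ be the adjacency matrix, and take powers of $t$ entrywise. Choose disjoint $\mathcal R,\mathcal S\subset\mathcal H$ such that $\Gamma_{\mathcal{RS}}$ is nonsingular and of the largest possible order $q\ge0$. If $t\in Z$ is supported on $\mathcal S$, the equations indexed by $\mathcal R$ give $\Gamma_{\mathcal{RS}}t_{\mathcal S}^3=0$, so $t=0$. Hence $\dim Z\le h-q$.

Let $\mathcal I=\mathcal H\setminus(\mathcal R\cup\mathcal S)$. By maximality of $q$, the matrix

$$D=\Gamma_{\mathcal{II}}-\Gamma_{\mathcal{IS}}\Gamma_{\mathcal{RS}}^{-1}\Gamma_{\mathcal{RI}}$$

is diagonal. Impose on $t\in Z$ the $4q$ equations $t_{\mathcal R\cup\mathcal S}=0$ and $\Gamma_{\mathcal{RI}}t_{\mathcal I}=\Gamma_{\mathcal{RI}}t_{\mathcal I}^2=0$. For $i\in\mathcal I$, they give

$$t_i^2(\Gamma t)_i=D_{ii}t_i^3=t_i(\Gamma t^2)_i.$$

The mixed terms in the $i$th equation of $Z$ therefore cancel. What remains is $L_{\mathcal{II}}t_{\mathcal I}^3=0$, where $L$ is the graph Laplacian. Since $\mathbb G$ is connected and $\mathcal I\ne\mathcal V$, we get $t=0$. Thus $\dim Z\le\min\{h-q,4q\}\le4h/5$, as required.

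Now fix a nonzero $\phi$ in the complex span of the $\phi_l$ and an affine function $a$. Consider the variety of matrices $\hat P$ satisfying

$$\tau(\phi)_i=a(\hat p_i)\qquad(i\in\mathcal H). \tag{4}$$

Its dimension is at most that of the cone $\tau(\phi)_{\mathcal H}=0$ defined by the leading terms. Choose $u$ with $\phi(u)=1$. This cone meets the $h$-dimensional subspace $\{tu^T:t_{\mathcal F}=0\}$ in a copy of $Z$. So (4) has codimension at least $s+r+1$.

Up to scale, the pairs $(\phi,a)$ form a family of dimension $s+r$. All the varieties (4) therefore lie in one proper algebraic set, whose real points form a null set. Finally, $[\mathbf 1\ \hat P]_{\mathcal H}$ almost always has full column rank, which excludes relations with $\phi=0$. ∎

### B. A common stabilizing projector

**Proposition 4.2.** *Suppose that $h\ge5\nu K$, or that $\mathbb G$ is complete and $h\ge\nu K+1$. For almost every $\hat P$, the following holds for all velocities and all $c>0$. If $M$ stores the $K$ maneuvers, there is a projector $\Pi$ of $\mathbb R^n$ onto $\mathcal A$ such that $\Pi x$ depends only on $x_{\mathcal H}$ and every $\Pi J_\alpha$ is Hurwitz on $\mathcal A^m/\mathcal T_\alpha$.*

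*Proof.* The proof has four steps.

*Step 1: the reduced operators.* Index the columns of $\hat P$ by $k=(\beta,b)$ in lexicographic order, where $\beta$ is the maneuver and $b$ the coordinate. Define symmetric $m\times m$ matrices of cubic forms by

$$Y_{\alpha k}(y)=y_k\left[(\|y^\beta\|^2-\|y^\alpha\|^2)I-2y^\alpha (y^{\alpha})^T\right].$$

Write $\Xi\in\mathcal A^m$ as $\hat P\xi^T+\mathbf 1u^T$, where $\xi\in\mathbb R^{m\times r}$ has columns $\xi_l$. By (2), modulo $\mathcal A^m$, the matrix $J_\alpha\Xi$ has as its $i$th row the transpose of

$$c\sum_{j\in\mathcal N_i}\sum_lY_{\alpha l}(\hat p_i-\hat p_j)\,\xi_l. \tag{5}$$

Let $\Lambda$ be the space of functionals $\lambda(\phi)=w^T\tau(\phi)$, where $w\perp\mathcal A$ is supported on $\mathcal H$. We apply them to matrices entrywise. Since $[\mathbf 1\ \hat P]_{\mathcal H}$ has full column rank, there is a projector $\Pi_0$ onto $\mathcal A$ depending only on the pilots. Given $\lambda_1,\dots,\lambda_r\in\Lambda$ with vectors $w_k$, another such projector is

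$$\Pi=\Pi_0+c^{-1}\sum_kg_k\hat Pe_kw_k^T.$$

By (5), on $\mathcal A^m/\mathcal T_\alpha$ we have

$$\Pi J_\alpha=\Pi_0J_\alpha+\sum_kg_kG_k^\alpha,\qquad G_k^\alpha\xi=\Big(\sum_l\lambda_k(Y_{\alpha l})\xi_l\Big)e_k^T.$$

Each class modulo $\mathcal T_\alpha$ has a unique representative with $u=0$ and with the $\alpha$th block of $\xi$ lower triangular. The free entries of column $k=(\beta,b)$ are then indexed by

$$I_{\alpha k}=\{1,\dots,m\}\ \text{ if }\beta\ne\alpha,\qquad I_{\alpha k}=\{b,\dots,m\}\ \text{ if }\beta=\alpha.$$

Reducing an entry above the diagonal moves it to an earlier column. Hence the $G_k^\alpha$ have the form required in Lemma 2.2, with

$$C^\alpha_{kl}=\lambda_k(Y_{\alpha l})_{I_{\alpha k},I_{\alpha l}}.$$

It remains to choose the $\lambda_k$ so that all pivots of all $C^\alpha$ are Hurwitz. This problem involves neither $c$ nor the velocities.

*Step 2: the available freedom.* Let *cell* $(\alpha,k)$ consist of the entries $(a,a')$ of $Y_{\alpha k}$ with $a\le a'$ in $I_{\alpha k}$. The cells with $\beta=\alpha$ list, up to a constant factor, each cubic monomial in $y^\alpha$ exactly once. Consequently,

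$$\text{every entry of }Y_{\alpha k}\text{ belongs to a cell }(\alpha,l)\text{ with }l\le k. \tag{6}$$

Modulo cubics in a single block, a cell with $\beta\ne\alpha$ consists of $-y_k$ times the upper triangular entries of $\|y^\alpha\|^2I+2y^\alpha(y^\alpha)^T$. These are independent, and different cells of this type involve different monomials. So the forms in all the cells together are linearly independent.

Let *cross* $(\alpha,k)$ be the union of the cells with first index $\alpha$ or second index $k$. It contains $s\le\frac{m(m+1)}2(r+K-1)$ forms, so $s+r+1\le\nu K-2$. By Lemma 4.1, for almost every $\hat P$, a functional in $\Lambda$ can be given arbitrary values on any one cross.

*Step 3: assigning one pivot in all systems.* Fix $k=(\beta,b)$. Suppose that the leading $(k-1)\times(k-1)$ block part of each $C^\alpha$ is invertible. The $k$th pivot is then

$$C^\alpha_{kk}-\sum_{l<k}C^\alpha_{kl}R^\alpha_l,\qquad (R^\alpha_l)_{l<k}=(C^\alpha_{<k,<k})^{-1}C^\alpha_{<k,k}. \tag{7}$$

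It is linear in $\lambda_k$ and rational in $\lambda_1,\dots,\lambda_{k-1}$. Call $(\lambda_1,\dots,\lambda_{k-1})$ *good* if these inverses exist and $\lambda_k$ can assign the symmetric parts of all $K$ pivots (7) arbitrarily. Good tuples form a Zariski open set. We show that it is nonempty.

Consider the linear space of tuples that vanish on all cells with second index $k$. For a given $\alpha$, use cross $(\alpha,k)$ to choose each $\lambda_l$, $l<k$, so that $C^\alpha_{ll}=I$ and $\lambda_l$ vanishes on the other cells of the cross. This tuple lies in the linear space. By (6), it makes $C^\alpha_{<k,<k}$ block triangular and invertible. A generic tuple in the space therefore makes all $K$ leading parts invertible.

For such a tuple, $R_l^\alpha=0$ whenever $\alpha\ne\beta$. Now use cross $(\beta,k)$ to choose $\lambda_k$ vanishing on the cells $(\beta,l)$, $l<k$, with arbitrary values on the cells with second index $k$. By (6), $C^\beta_{kl}=0$ for $l<k$. Every pivot (7) then equals $C^\alpha_{kk}$, and these are arbitrary symmetric matrices. So the tuple is good, and good tuples are dense.

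*Step 4: induction.* Suppose that some tuple makes the first $k-1$ pivots of every $C^\alpha$ Hurwitz. This condition is open, so we may take the tuple to be good. Choose $\lambda_k$ so that every $k$th pivot has symmetric part $-I$. These pivots are Hurwitz. After $r$ steps, Lemma 2.2 supplies common gains $g_k$. ∎

### C. Distributed realization

A pilot need not sense the other pilots, so the remaining agents must carry the information through their positions. We call $\mathcal H$ *informed* if, for every linear map $T$ on $\mathbb R^{\mathcal H}$ that vanishes on the restriction of $\mathcal A$, there are idle matrices $S,S'$ such that

1. the pilot rows of $S$ vanish and $S_{\mathcal{FF}}$ is Hurwitz;
2. $(S'x)_{\mathcal H}=Tx_{\mathcal H}$ for all $x\in\ker S$.

The next lemma is essentially known from [8], [17]. We prove the form that we need.

**Lemma 4.3.** *Let $\mathbb G'$ be $(s+1)$-connected with $n'$ vertices, and let $\mathcal U$ be a set of at most $n'-s-1$ vertices. For almost every $X\in\mathbb R^{n'\times s}$, some $S\in\mathcal L(\mathbb G')$ satisfies $SX=0$, has zero rows outside $\mathcal U$, and has $S_{\mathcal{UU}}$ Hurwitz.*

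*Proof.* By [16], the vertices of such a graph can be assigned vectors in $\mathbb R^{n'-s-1}$ so that nonadjacent vertices receive orthogonal vectors and any $n'-s-1$ of the vectors are independent. Let $W$ be their Gram matrix. Its kernel restricts bijectively to any $s+1$ coordinates, so it contains a vector with no zero entry. After rescaling the vectors, we have $\ker W=\operatorname{im}[\mathbf 1\ X_0]$, where any $s+1$ rows of $X_0$ are affinely independent.

Project row $i$ of $W$ orthogonally onto the rows that are supported on the closed neighborhood of $i$ and annihilate $[\mathbf 1\ X]$. The resulting matrix $W(X)\in\mathcal L(\mathbb G')$ is rational in $X$, regular at $X_0$, and equal to $W$ there. The leading principal minors of $W(X)_{\mathcal{UU}}$ are positive at $X_0$, hence nonzero almost everywhere.

Change the signs of its rows to make the pivots negative, scale the rows by Lemma 2.2, and set the rows outside $\mathcal U$ to zero. ∎

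**Proposition 4.4.** *Let $\mathbb G$ be $(r+1)$-connected, with an $h$-connected subgraph $\mathbb G'$, where $h>r$. Any set $\mathcal H$ of $h$ vertices of $\mathbb G'$ is informed for almost every $\hat P$.*

*Proof.* Let $\mathcal V'$ be the vertex set of $\mathbb G'$. Append $h-1-r$ generic columns to $\hat P_{\mathcal V'}$ to obtain $X$. Take the rows of $S$ in $\mathcal V'\setminus\mathcal H$ from Lemma 4.3 applied to $(\mathbb G',X)$. Take those in $\mathcal V\setminus\mathcal V'$ from the same lemma applied to $(\mathbb G,\hat P)$. Then $S$ is idle, and $S_{\mathcal{FF}}$ is block triangular and Hurwitz.

By a dimension count, every $x\in\ker S$ has $x_{\mathcal V'}\in\operatorname{im}[\mathbf 1\ X]$. An element of this space is determined by any $h$ entries, and each pilot $i$ has at least $h$ neighbors in $\mathbb G'$. So $(Tx_{\mathcal H})_i$ is a fixed linear combination of the entries of $x$ at these neighbors. Use it as row $i$ of $S'$, and set the other rows to zero. Since $\mathcal A\subseteq\ker S$, these rows annihilate $\mathcal A$. ∎

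**Proposition 4.5.** *Let $h>r+1$. For all sufficiently large $n$, there is a connected graph with $n$ vertices and all degrees between $r+1$ and $r+3$, in which a set of $h$ pilots is informed for almost every $\hat P$.*

*Proof.* Start from a large $(r+1)$-connected *background* graph with degrees at most $r+2$. Such graphs exist for every order above $r+1$ [19]. Let $\mathcal H_0$ consist of $r+1$ of its vertices. Add a set $\mathcal H_1$ of $h-r-1$ new vertices, and put $\mathcal H=\mathcal H_0\cup\mathcal H_1$.

For each $(i,j)\in\mathcal H\times\mathcal H_1$, add three *relays* $u_{ij},u'_{ij},u''_{ij}$. Add the following edges, oriented only to define predecessors:

- for each $j$, a path from pilot $j$ through all the $u_{ij}$;
- for each $i$, a path through all the $u''_{ij}$ ending at pilot $i$;
- the paths $u_{ij}\to u'_{ij}\to u''_{ij}$.

Join each $u'_{ij}$ and each vertex of $\mathcal H_1$ to $r+1$ background vertices. Join every other relay to enough background vertices that these and its predecessors number $r+1$. Use distinct background vertices outside $\mathcal H_0$ throughout. All degrees then lie in the stated range.

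Assume that any $r+1$ of the points $\hat p_i$ are affinely independent. Take the background rows of $S$ outside $\mathcal H_0$ from Lemma 4.3. For a relay $u$, write $\hat p_u=\sum_vb_{uv}\hat p_v$ as an affine combination of its predecessors and its assigned background vertices. Set

$$(Sx)_u=-x_u+\sum_vb_{uv}x_v.$$

For $u_{ij}$ and $u''_{ij}$, the coefficients are unique and nonzero. For $u'_{ij}$, the coefficient $\gamma_{ij}$ of the predecessor is free. There is no directed cycle among the relays, so $S_{\mathcal{FF}}$ is block triangular and Hurwitz.

Let $x\in\ker S$, and subtract from it the element of $\mathcal A$ that agrees with it on $\mathcal H_0$. The difference $\epsilon\in\ker S$ vanishes on the background. At the relay $u$ preceding pilot $i$, we therefore have

$$\epsilon_u=\sum_{j\in\mathcal H_1}\rho_{ij}\gamma_{ij}\epsilon_j,$$

where each $\rho_{ij}$ is a product of fixed nonzero coefficients. With $\gamma_{ij}=T_{ij}/\rho_{ij}$, this equals $(Tx_{\mathcal H})_i$. Finally, $\epsilon_u$ equals $x_u$ minus its affine interpolation from $r+1$ background neighbors of pilot $i$. This expression annihilates $\mathcal A$ and defines row $i$ of $S'$. The other rows of $S'$ are zero. ∎

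### D. The capacity theorem

**Theorem 4.6.** *Let $m\in\{2,3\}$ and $K\ge1$. We have $\operatorname{cap}(\mathbb G)\ge K$ in each of the following cases:*

1. *$\mathbb G$ is $(mK+1)$-connected and has a $5\nu K$-connected subgraph;*
2. *$\mathbb G$ is complete and $n\ge\nu K+2$;*
3. *$\mathbb G$ is a graph from Proposition 4.5 with $h=5\nu K$. These graphs have maximum degree at most $mK+3$ and exist for all large $n$.*

*Conversely, $\operatorname{cap}(\mathbb G)\ge K$ requires $\delta\ge mK$.*

*Proof.* The converse is in Proposition 3.1. Take $h=5\nu K$ in cases 1 and 3, and $h=\nu K+1$ in case 2. By Propositions 4.4 and 4.5, there is a pilot set that is informed for almost every $\hat P$.

Given the velocities and $c$, Proposition 3.1 provides $M_0$ storing the maneuvers. Let $J_\alpha$ be its linearizations, and take $\Pi$ from Proposition 4.2. Choose $S,S'$ for the map $Tx_{\mathcal H}=(\Pi x-x)_{\mathcal H}$, and set

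$$M=M_0+g'S'+gS. \tag{8}$$

This matrix lies in $\mathcal L(\mathbb G)$ and stores the same maneuvers.

The matrix $S$ is semistable, and $\Pi_Sx$ is the unique element of $\ker S$ that agrees with $x$ on $\mathcal H$. Hence

$$\Pi\Pi_S=\Pi,\qquad \Pi_SS'=\Pi-I\ \text{ on }\ker S.$$

The operator $\Pi-I$ is semistable with limit $\Pi$. All these matrices act by left multiplication and preserve $\mathcal T_\alpha\subset\mathcal A^m$, so they descend to the quotients.

By Lemma 2.1 and Proposition 4.2, $\Pi_S(J_\alpha+g'S')$ is Hurwitz on $(\ker S)^m/\mathcal T_\alpha$ for every $\alpha$ once $g'$ is large. Fix such a $g'$. By Lemma 2.1 again, $J_\alpha+g'S'+gS$ is Hurwitz on $\mathbb R^{n\times m}/\mathcal T_\alpha$ for every $\alpha$ once $g$ is large. ∎

**Remark 4.7.** Every connected graph therefore satisfies

$$\lfloor\kappa/(5\nu)\rfloor\le\operatorname{cap}(\mathbb G)\le\lfloor\delta/m\rfloor.$$

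The upper bound is exact if $\kappa=\delta$ is not divisible by $m$ and $\mathbb G$ has a $5\nu\lfloor\delta/m\rfloor$-connected subgraph. If each agent can sense at most $\Delta\ge3$ others, the best capacity over all graphs lies between $\lfloor(\Delta-3)/m\rfloor$ and $\lfloor\Delta/m\rfloor$.

## V. Applications

### A. Selecting a maneuver with the pilots

The number of pilots does not depend on $n$. Placing them correctly is enough to recall a maneuver for the whole team.

**Theorem 5.1.** *In the design (8), with $g'$ fixed as above, there is $\varepsilon>0$ with the following property. For every $\rho>0$ and all sufficiently large $g$, each solution with*

$$\|(P(0)-P_\alpha)_{\mathcal H}\|\le\varepsilon,\qquad\|P(0)-P_\alpha\|\le\rho$$

*converges to maneuver $\alpha$ in shape and body-frame velocity. The same holds for congruent copies of $P_\alpha$.*

*Proof.* The pilots affinely span $\mathbb R^m$ in $P_\alpha$. Near that pilot shape, attach a body frame smoothly to the pilots, and let $\sigma$ be coordinates for their shape error. Let $\tilde P$ be the configuration in this frame, and put $\eta=(\tilde P-\Pi_S\tilde P)_{\mathcal F}$. The pilot rows of $S$ vanish, so the velocity of the frame does not involve $g$. Thus

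$$\dot\sigma=f_1(\sigma,\eta),\qquad\dot\eta=gS_{\mathcal{FF}}\eta+f_2(\sigma,\eta).$$

The functions $f_1,f_2$ are independent of $g$, smooth for small $\sigma$ and all $\eta$, and zero at the origin. The matrix $\partial_\sigma f_1(0,0)$ represents $\Pi_S(J_\alpha+g'S')$ on $(\ker S)^m/\mathcal T_\alpha$, so it is Hurwitz.

The Lyapunov estimate of Lemma 2.1 therefore holds, up to constants, on a fixed neighborhood of the origin. For all large $g$, the basin of attraction contains a ball of radius $\varepsilon_0$ independent of $g$. Choose $\varepsilon$ so that $\|\sigma(0)\|\le\varepsilon_0/2$. Since $f_1,f_2$ are bounded on compact sets, $\|\eta\|$ falls below $\varepsilon_0/4$ within a time $O_\rho(1/g)$. Meanwhile $\sigma$ changes by $O_\rho(1/g)$. For large $g$, the solution enters the ball. ∎

### B. Rotating polygons at the upper bound

The rotating equilateral triangle is shown in [1] to be stable for every gain. It is the first member of a family that uses up every motion parameter of the complete graph and needs no high-gain design.

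Let $n=2K+1$, identify $\mathbb R^2$ with $\mathbb C$, and define the regular star polygons $\zeta^\alpha_j=e^{2\pi\mathrm i\alpha j/n}$. Choose angular speeds $\omega_1,\dots,\omega_K$, and extend them to indices modulo $n$ by $\omega_{-\alpha}=-\omega_\alpha$. Assume that

$$\omega_{\alpha+l}+\omega_{\alpha-l}\ne2\omega_\alpha\qquad(1\le\alpha\le K,\ l\not\equiv0). \tag{9}$$

This excludes finitely many hyperplanes.

**Theorem 5.2.** *On the complete graph with $n=2K+1$, assume (9) and assign to each edge $k=(i,j)$*

$$d_k^2=3,\qquad\mu_k=\tilde\mu_k=\frac2n\sum_{\alpha=1}^K\omega_\alpha\sin\frac{2\pi\alpha(i-j)}n.$$

*For every $c>0$, each $\zeta^\alpha$, $1\le\alpha\le K$, rotating about its center at speed $\omega_\alpha$, is stably stored. Every sufficiently close collection of $K$ maneuvers can also be stably stored.*

*Proof.* The motion term is the real skew-symmetric circulant matrix $M_\omega$ with $M_\omega\zeta^\alpha=\mathrm i\omega_\alpha\zeta^\alpha$. The closed loop is $\dot p=M_\omega p-c\nabla V$, where $4V=\sum_k(|z_k|^2-3)^2$. It preserves the centroid. On centered configurations, expansion gives

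$$4V=n\sum_j(|p_j|^2-1)^2+2\Big(\sum_j|p_j|^2-n\Big)^2+\Big|\sum_jp_j^2\Big|^2+\text{const}.$$

Since $n$ is odd, every $\zeta^\alpha$ makes all the squares vanish. It therefore minimizes $V$, and the maneuver is stored. Its Hessian $H$ is positive semidefinite. Every centered vector in $\ker H$ has the form $\xi_j=\mathrm i\zeta^\alpha_j\theta_j$ with $\theta$ real.

The linearization is $\dot\xi=(M_\omega-\mathrm i\omega_\alpha)\xi-cH\xi$. The first operator is skew-symmetric, so $\|\xi\|$ does not increase. A centered solution of constant norm stays in $\ker H$. The Fourier coefficients of its $\theta$ satisfy

$$\hat\theta_l(t)=e^{\mathrm i(\omega_{\alpha+l}-\omega_\alpha)t}\hat\theta_l(0).$$

As $\theta$ is real, $\hat\theta_{-l}(t)$ is the conjugate of $\hat\theta_l(t)$ for all $t$. By (9), $\hat\theta_l=0$ for $l\not\equiv0$. The solution is thus an infinitesimal rotation. LaSalle's principle shows that the linearization is Hurwitz modulo $\mathcal T_\alpha$.

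Finally, $[\mathbf 1\ \hat P]$ is a real Fourier basis of $\mathbb R^n$. For nearby maneuvers, (2) has a unique solution $M\in\mathcal L(\mathbb G)$, which depends continuously on the data. The Hurwitz property persists. ∎

For example, five agents can hold a pentagon rotating at speed $1$ and a pentagram rotating at speed $-1$ with the same parameters. By Proposition 3.1, no open set of collections of $K+1$ maneuvers can be stored on $2K+1$ agents.

## VI. Conclusions

The freedom left in the motion parameters after designing one maneuver can hold further maneuvers as attractors. On the sparse graphs constructed here, and on graphs with a sufficiently connected part and connectivity equal to their minimum degree, each generic maneuver costs $m$ neighbors per agent, up to an additive constant in the total.

Two questions remain open. The planar capacity of the complete graph lies between $\lfloor(n-2)/11\rfloor$ and $\lfloor(n-1)/2\rfloor$, and we have attained the upper value only on an open set of maneuvers and for odd $n$. Also, an implementation on robots would need bounds on the parameters in (8), since their size governs the sensitivity to measurement errors.
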